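# Optimal Super-Set Methods for the Outcome Range Problem in Interval Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome function measures a side effect of an optimal decision. For linear programs with interval right-hand sides, Mohammadi and Gentili proposed to enclose its range by optimizing over a McCormick super-set of the optimal set. We determine how far this method can be improved. An enclosure has *tolerance* $\tau$ if it lies within the outcome range of the solutions that are $\tau$-optimal in some scenario. We assume that every scenario has an optimal solution and that intervals for the dual variables are given. These intervals give a lower and an upper estimate of the length of the optimal value range. Let $V_1,V_2$ be the errors of the two estimates, and let $W=V_1+V_2$. The original method has tolerance $\min\{V_1,V_2\}$, and a componentwise version has tolerance $\min\{V_1,V_2,W/4\}$. Unless P = NP, no polynomial-time method improves the latter by a constant factor, at any fixed rational ratio $V_1/W\in(0,1)$. For transportation problems we obtain the smaller tolerance $V_1V_2/W$. Improving it by a constant factor is NP-hard and, under the Unique Games Conjecture, remains so at every such ratio.

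## 1. Introduction

A transportation plan is chosen for its cost, but it may also be judged by its emissions or by the service that one community receives. When the data are known only up to intervals, a planner wants the range of such an *outcome function* over the optimal solutions of all scenarios. This is the *outcome range problem* of Mohammadi and Gentili [1].

They showed that the problem is NP-hard when only the right-hand sides are uncertain, and they proposed two approximations. A local search estimates the range from inside. A super-set method encloses it from outside, by relaxing strong duality with McCormick's inequalities [2]. Only an outer bound can certify that an outcome is acceptable in every scenario. Their outer bounds were loose in experiments, and they left the improvement of the method open.

Several lines of work bear on this question: (i) Garajová et al. [3] studied exact solution methods; (ii) Mohammadi et al. [4] developed further heuristics, including an outer approximation by reformulation-linearization; (iii) Sugishita and Carvalho [5] proved NP-hardness of the closely related bilevel problem with a single upper-level variable; (iv) Kleinert et al. [6] derived valid inequalities for bilevel programs from strong duality; (v) Nemesch et al. [7] approximated one-parameter programs by near-optimal solutions, without an outcome function. To our knowledge, no outer method for the outcome range has a worst-case guarantee with a matching lower bound.

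We give such guarantees in terms of backward error: how suboptimal must a decision be for its outcome to reach the reported bound? The quantities in the table are defined in Section 3.

| Programs | Super-set | Tolerance | Constant-factor improvement |
|---|---|---|---|
| general | system of [1] | $\min\{V_1,V_2\}$ | possible, by up to a factor 2 |
| general | componentwise McCormick | $\min\{V_1,V_2,W/4\}$ | NP-hard at each fixed ratio $V_1/W$ |
| transportation | Lovász extension | $V_1V_2/W$ | NP-hard; at each fixed ratio under the Unique Games Conjecture |

The lower bounds apply to every polynomial-time method, including fixed levels of reformulation-linearization. They hold even if the exact hull of the optimal dual variables is supplied. The same instances give a sharp trade-off for inner methods. With a fraction $\theta$ of the tolerance one can reach a fraction $\theta$ of the outcome range, and no larger constant fraction.

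Several tools come from earlier work. The error of a single McCormick envelope is classical [8], as is the use of the Lovász extension as a concave envelope [9, 10]. Our first reduction belongs to the line of inapproximability results for norm maximization over polytopes [11]. Our last one adapts the biased long code analysis of Dinur and Safra [12] and of Khot and Regev [13].

Section 2 gives an example, and Section 3 defines tolerance and states the upper bounds. Section 4 proves the lower bounds, Section 5 presents the matching methods, and Section 6 concludes.

## 2. Judging an Outer Bound: An Introductory Example

A plant makes quantities $x_1,x_2$ of two products, each with demand in $[0,1]$. The first product is free and has capacity one. The second has unit cost, as does the amount of waste $x_3$. The program is

$$\min\; x_2+x_3\quad\text{subject to}\quad -x_1\le[-1,0],\quad -x_2\le[-1,0],\quad x_1\le 1,\quad x\ge0 .$$

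Let the outcome be $f(x)=x_3$. No optimal plan has waste, so the outcome range is $[0,0]$. If both uncertain dual variables are enclosed in $[-1,0]$, the method of [1] returns $[0,1]$, as Remark 1 verifies.

The ratio of the two lengths is infinite and says little. However, $[0,1]$ is exactly the outcome range of the plans whose cost exceeds the optimum of their scenario by at most one. The method has therefore solved the problem for a planner who tolerates one unit of extra cost. We ask how small this tolerance can be made.

## 3. The Outcome Range Problem with a Tolerance

Following [1], we consider

$$[\mathrm{ILP}_b]\qquad \min\; c^Tx\quad\text{subject to}\quad Ax\le \mathbf b,\quad x\ge0,$$

with rational data, $\mathbf b=[\underline b,\overline b]$, and an outcome function $f(x)=r^Tx$. A *scenario* is a vector $b\in\mathbf b$. Its program LP$(b)$ has optimal value $z(b)$ and dual $\max\{b^Ty: A^Ty\le c,\ y\le0\}$. The set of all optimal solutions of all scenarios is $\Omega_b$, and $[\underline f,\overline f]$ is the range of $f$ on it.

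We assume that LP$(\underline b)$ has an optimal solution, so that every scenario has one, and that $\underline f,\overline f$ are finite.

Let $X=\{x\ge0:Ax\le\overline b\}$. The *defect* of $x\in X$ is

$$d(x)=\min\{c^Tx-z(b):\ b\in\mathbf b,\ Ax\le b\}.$$

The minimum is attained at $b=\max\{Ax,\underline b\}$, and $\Omega_b=\{x\in X:d(x)=0\}$.

**Definition 1.** A method has *tolerance* $\tau$ if it returns a number $U$ with
$$\overline f\le U\le\sup\{f(x):x\in X,\ d(x)\le\tau\}.$$

We discuss only $\overline f$, since replacing $r$ by $-r$ handles $\underline f$.

### 3.1 Our Focus

Put $\delta=\overline b-\underline b$ and $I=\{i:\delta_i>0\}$. As in [1], the input includes a *dual enclosure*. This is a family of intervals $[\underline y_i,\overline y_i]$, $i\in I$, such that every scenario has an optimal dual solution lying in them. The enclosure is *exact* if each interval is the range of $y_i$ over all optimal dual solutions of all scenarios.

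Let $V=z(\underline b)-z(\overline b)$ be the length of the optimal value range. The enclosure gives $-\sum_I\delta_i\overline y_i\le V\le-\sum_I\delta_i\underline y_i$ (see Lemma 4). Define

$$V_1=V+\sum_{i\in I}\delta_i\overline y_i,\qquad V_2=-\sum_{i\in I}\delta_i\underline y_i-V,\qquad W=V_1+V_2=\sum_{i\in I}\delta_i(\overline y_i-\underline y_i).$$

We call $A$ a *network-type* matrix if each column has at most one positive and at most one negative entry. Transportation problems with interval supplies and demands have this form.

**Theorem 1.** *There is a polynomial-time method with tolerance $\tau=\min\{V_1,V_2,W/4\}$. For network-type matrices there is one with tolerance $\tau=V_1V_2/W$, read as $0$ if $W=0$. In both cases, given a rational $\theta\in[0,1]$, one can find in polynomial time an $x\in X$ with*
$$d(x)\le\theta\tau\qquad\text{and}\qquad f(x)\ge(1-\theta)\underline f+\theta\overline f .$$

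The proof is in Section 5. We first show that the theorem cannot be improved.

## 4. Computational Complexity

**Definition 2.** Let $\tau>0$ be a quantity computable from the instance in polynomial time, and let $\gamma\in(0,1)$. The *$(\tau,\gamma)$-gap problem* asks to distinguish the following two cases, for instances with $\underline f=0$:

- **(Y)** $\overline f\ge(1-\gamma)\tau$;
- **(N)** $f(x)\le d(x)+\gamma\tau$ for all $x\in X$.

**Lemma 1.** *Suppose that the $(\tau,\gamma)$-gap problem is NP-hard on a class of instances for every $\gamma$. Fix $0\le\theta<\theta'\le1$. Unless P = NP, no polynomial-time method has tolerance $\theta\tau$ on this class, and none finds an $x\in X$ with $d(x)\le\theta\tau$ and $f(x)\ge(1-\theta')\underline f+\theta'\overline f$.*

*Proof.* Choose $\gamma$ with $\theta+\gamma<\theta'(1-\gamma)$. The returned value, $U$ or $f(x)$, is at least $\theta'(1-\gamma)\tau$ in case (Y) and at most $(\theta+\gamma)\tau$ in case (N). ∎

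The next lemma identifies the dual enclosures of our instances.

**Lemma 2.** *Suppose that $z$ is finite and 1-Lipschitz in $b_i$ when $b_i$ is varied slightly around any scenario. Suppose also that its right derivative in $b_i$ is $0$ at one scenario and $-1$ at another. Then the range of $y_i$ over all optimal dual solutions is $[-1,0]$.*

*Proof.* The optimal dual solutions of LP$(b)$ are the subgradients of $z$ at $b$. Hence $-1\le y_i\le0$, and the right derivative is the largest value of $y_i$ among them. ∎

A *label cover* instance consists of a biregular bipartite graph $(L,R,E)$, alphabets $\Sigma_L,\Sigma_R$, and maps $\pi_{uv}:\Sigma_L\to\Sigma_R$ for $uv\in E$. Labels $\ell_u,\ell_v$ *satisfy* the edge $uv$ if $\pi_{uv}(\ell_u)=\ell_v$.

**Fact 1** ([14, 15]). *For every $\varepsilon>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\varepsilon$ of them.*

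We call these the satisfiable and the unsatisfiable case.

### 4.1 General Programs

**Theorem 2.** *Let $\tau=\min\{V_1,V_2,W/4\}$. For every rational $\rho\in(0,1)$ and every $\gamma$, the $(\tau,\gamma)$-gap problem is NP-hard on instances with $V_1=\rho W$ and an exact dual enclosure.*

*Proof.* Put $\tau_0=\min\{\rho,1-\rho,1/4\}$, and apply Fact 1 with $\sqrt\varepsilon\le\gamma\tau_0$. Identify $\Sigma_R$ with a set of nonzero vectors in $\mathbb F_2^k$. Let $I=R\times\mathbb F_2^k$ and $m=|I|$. Take the constant $k$ so large that $m\ge\max\{2,1/\rho,1/\sqrt\varepsilon\}$.

*Two convex functions.* Let $\Pi$ be the polytope of nonnegative weights $q_u$ on $\Sigma_L$ and $p_v$ on $\Sigma_R$ that satisfy

$$q_u(\Sigma_L)\le1\quad(u\in L),\qquad p_v(\ell)\le q_u\big(\pi_{uv}^{-1}(\ell)\big)\quad(uv\in E,\ \ell\in\Sigma_R).$$

Each $p_v$ has total mass at most one. For $a\in\mathbb F_2^k$ let $H_a=\{\ell\in\Sigma_R:\langle a,\ell\rangle=1\}$. For $t\in\mathbb R^I_{\ge0}$ write $\sigma(t)=\sum_it_i$, and define

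$$h(t)=\max_{(p,q)\in\Pi}\sum_{(v,a)\in I}t_{v,a}\,p_v(H_a),\qquad g(t)=\max\Big\{\big(\tfrac12-\rho\big)m,\ \tfrac12\sigma(t),\ \sigma(t)-(1-\rho)m\Big\}.$$

Both functions are nondecreasing and 1-Lipschitz in each coordinate. Every label lies in exactly half of the sets $H_a$, so $h\le m/2$ on $[0,1]^I$. Direct evaluation gives

$$g(\mathbf 1)\ge m/2,\qquad g(\mathbf 1)-g(0)=\rho m,\qquad g(t)=m/2-\tau_0m\ \text{ if }\sigma(t)=m/2 .$$

*The instance.* With nonnegative variables $s,\varphi$ and $\xi\in\mathbb R^I$, consider

$$\min\;s\quad\text{subject to}\quad \xi\ge t,\qquad s\ge h(\xi),\qquad s\ge g(\xi)+\varphi,\qquad s\ge g(0)+\xi_i\quad(i\in I).$$

The uncertain rows are $-\xi_i\le-t_i\in[-1,0]$, and the outcome is $\varphi$. By LP duality, $s\ge h(\xi)$ can be written as polynomially many linear inequalities with additional nonnegative variables. So this is an $\mathrm{ILP}_b$. Its optimal value is

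$$z(t)=\max\{h(t),\ g(t),\ g(0)+\max_i t_i\},$$

where any negative coordinate of $t$ is replaced by zero. Resetting $\varphi$ to zero preserves optimality, so $\underline f=0$.

We have $z(\lambda e_i)=g(0)+\max\{\lambda,0\}$ for $\lambda\le1$. By Lemma 2 the exact enclosure is $[-1,0]^I$, so $W=m$. Moreover, $V_1=V=g(\mathbf 1)-g(0)=\rho m$. Thus $\tau=\tau_0m$.

*Satisfiable case.* Take a satisfying labeling, and set $t^*_{v,a}=1$ if $\ell_v\in H_a$ and $t^*_{v,a}=0$ otherwise. Then $\sigma(t^*)=m/2$. The point masses at the labels belong to $\Pi$, so $h(t^*)=m/2=z(t^*)$. Hence $(\xi,s,\varphi)=(t^*,m/2,\tau)$ extends to an optimal solution, and (Y) holds.

*Unsatisfiable case.* Fix $(p,q)\in\Pi$. Give each $v$ a label maximizing $p_v$. Give each $u$ a random label, equal to $\ell$ with probability at least $q_u(\ell)$. Edge $uv$ is satisfied with probability at least $\max_\ell p_v(\ell)$. Hence the average over $v$ of $\max_\ell p_v(\ell)$ is at most $\varepsilon$.

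Put $\hat p_v(a)=\sum_\ell p_v(\ell)(-1)^{\langle a,\ell\rangle}$. Then $p_v(H_a)\le\frac12+\frac12|\hat p_v(a)|$, and Parseval's identity gives

$$2^{-k}\sum_a\hat p_v(a)^2=\sum_\ell p_v(\ell)^2\le\max_\ell p_v(\ell).$$

By the Cauchy–Schwarz inequality, $\sum_{v,a}|\hat p_v(a)|\le m\sqrt\varepsilon$. It follows that $h(t)\le\frac12\sigma(t)+\frac12m\sqrt\varepsilon$ on $[0,1]^I$. Since $m\sqrt\varepsilon\ge1$, we obtain $z(t)\le g(t)+m\sqrt\varepsilon$.

Every solution feasible for scenario $t$ therefore satisfies $\varphi\le s-g(t)\le s-z(t)+\gamma\tau$. This is (N). ∎

### 4.2 Transportation Problems

We use the transportation model of [1]. Shipments from an origin may not exceed its supply, and shipments to a destination must cover its demand. Both reductions below rest on one construction.

A *supply system* has $n$ districts. Each district contains *cells*, whose positive demands sum to one, and *tests* $T$, whose positive demands $\beta_T$ also sum to one. There is a set $J$ of *suppliers*. Supplier $j$ has a width $\delta_j>0$, belongs to one test, and has a nonempty set $N(j)$ of cells, possibly from several districts. We identify a test with its set of suppliers.

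For a set $C$ of cells, let $\alpha_u(C)$ be the total demand of its cells in district $u$. Put

$$J(C)=\{j:N(j)\subseteq C\},\qquad \kappa_u(C)=\sum_{T\text{ in }u}\min\{\beta_T,\ \delta(T\cap J(C))\},$$

$$\Gamma=\max_C\sum_u\min\{1-\alpha_u(C),\ \kappa_u(C)\},$$

where a vector applied to a set denotes the sum of its entries over that set.

The associated transportation problem is as follows.

- The origins are the suppliers, with supplies $b_j\in[2\delta_j,3\delta_j]$; two hubs $O_u,O'_u$ of supply one in each district; and a reserve whose supply exceeds the total demand.
- The destinations are the cells; the tests; a terminal $D_u$ of demand one in each district; and a private destination of demand $2\delta_j$ for each supplier $j$.
- The *free* routes go from $j$ to its private destination, to its test and to $N(j)$; from $O_u$ to $D_u$ and to the cells of $u$; and from $O'_u$ to the tests of $u$. They cost zero. Every other route costs one.
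- The outcome is the total shipment on the routes $O'_u\to D_u$.

The uncertain supplies vary by $\pm20\%$ around their midpoints, as in the case study of [1].

Write $a_j=b_j-2\delta_j\in[0,\delta_j]$. A *delivery* sends at most $a_j$ from each $j$ to the cells of $N(j)$, without exceeding any cell's demand. By the max-flow min-cut theorem, the size of a largest delivery is

$$M(a)=\min_C\Big\{\sum_u\alpha_u(C)+a(J\setminus J(C))\Big\}.\tag{1}$$

**Lemma 3.** *The transportation problem has the following properties.*

*(i) $z(b)=n-M(a)$ and $\underline f=0$.*

*(ii) $f(x)\le d(x)+\Gamma$ for all $x\in X$.*

*(iii) Fix a scenario and a largest delivery. Let $\mathrm{short}_u$ be the unmet cell demand in district $u$. Let $\mathrm{spare}_u$ be the largest amount of test demand in $u$ that the tests' own suppliers can meet from the unused part of $a$. Then $\overline f\ge\sum_u\min\{\mathrm{short}_u,\mathrm{spare}_u\}$.*

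*(iv) If $M(\delta)=n$, then the exact enclosure is $[-1,0]^J$, $V_1=V=n$, and $W=\delta(J)$.*

*Proof.* We use one observation twice. If all costs are zero or one and $Y$ is a set of destinations, then any feasible plan costs at least the demand of $Y$ minus the total supply of the origins with a zero-cost route into $Y$.

(i) Serve each private destination from its supplier and each test from $O'_u$. Make a largest delivery, and complete the cells from $O_u$. Send the remainder of $O_u$ to $D_u$, which then lacks $\mathrm{short}_u$, and supply this amount from the reserve. The plan has cost $n-M(a)$ and outcome zero.

For the lower bound, let $C$ attain (1). Apply the observation to the set consisting of all terminals, the cells outside $C$, and the private destinations of $J\setminus J(C)$. This gives

$$z(b)\ge\sum_u(1-\alpha_u(C))-a(J\setminus J(C))=n-M(a).\tag{2}$$

(ii) Let $x$ be feasible for $b$, and keep the same $C$. The costs $c'=c-r$ are again zero or one, with the routes $O'_u\to D_u$ now free. Define:

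- $G$, the set of districts with $\kappa_u(C)<1-\alpha_u(C)$;
- $\mathcal T$, the set of tests in these districts with $\delta(T\cap J(C))<\beta_T$;
- $J'$, the union of $J\setminus J(C)$ and the suppliers of the tests in $\mathcal T$.

Let $Y$ consist of the terminals of $G$, the cells of $G$ outside $C$, the tests in $\mathcal T$, and the private destinations of $J'$. Only $J'$ and the hubs of $G$ have zero-cost routes into $Y$. Therefore

$$
\begin{aligned}
c'^Tx&\ge-\sum_{u\in G}\alpha_u(C)+\sum_{T\in\mathcal T}\big(\beta_T-\delta(T\cap J(C))\big)-a(J\setminus J(C))\\
&=\sum_{u\in G}\big(1-\alpha_u(C)-\kappa_u(C)\big)-a(J\setminus J(C)).
\end{aligned}
$$

Since (2) holds with equality, subtraction gives $z(b)-c'^Tx\le\Gamma$. Thus $f(x)\le c^Tx-z(b)+\Gamma$.

(iii) Start from the plan in (i). In district $u$, transfer $\min\{\mathrm{short}_u,\mathrm{spare}_u\}$ units of test demand from $O'_u$ to the suppliers. Ship the released units from $O'_u$ to $D_u$ in place of the reserve. The cost is unchanged.

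(iv) A lost unit of supply can be replaced from the reserve at cost at most one, so $z$ is 1-Lipschitz in $b_j$. Its right derivative is $-1$ at $a=0$, because $N(j)\ne\emptyset$. It is $0$ at $a=\delta$, where $z=0$. Now apply Lemma 2. ∎

The simplest super-set, $\{x\in X:c^Tx\le z(\underline b)\}$, has tolerance $V$. The next theorem shows that no constant fraction of $V$ can be saved, even for the shipment on a single route.

**Theorem 3.** *For every $\gamma$, the $(V,\gamma)$-gap problem is NP-hard for transportation problems with interval supplies, costs in $\{0,1\}$, an exact dual enclosure, and an outcome equal to the shipment on one route.*

*Proof.* Choose integers $q\ge1/\gamma$, $K$ and $k$ with $(1-1/q)^K\le\gamma/4$ and $(1-\gamma/2)^k\le\gamma$. Apply Fact 1 with $\varepsilon\le\gamma/(4K)$.

We use one district. Its cells are the pairs $(v,\chi)$ with $v\in R$ and $\chi:\Sigma_R\to\{1,\dots,q\}$, all with equal demand. Its tests are the tuples $(u_1,\dots,u_k)\in L^k$, also with equal demand. A test has one supplier for each tuple of labels $(\ell_1,\dots,\ell_k)\in\Sigma_L^k$. The width of this supplier is the test's demand, and

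$$N(j)=\{(v,\chi):\ u_iv\in E\text{ and }\chi(\pi_{u_iv}(\ell_i))=1\text{ for some }i\}.$$

Add to one test an extra supplier of width one whose set contains all cells. Then $M(\delta)=1$, so $V=1$ and Lemma 3(iv) applies.

*Satisfiable case.* In each test, set $a_j=\delta_j$ for the supplier given by the satisfying labeling. Set all other $a_j$ to zero. These suppliers reach only cells with $\chi(\ell_v)=1$, so $M(a)\le1/q$. In any largest delivery, $\mathrm{short}=\mathrm{spare}=1-M(a)$. Lemma 3(iii) gives $\overline f\ge1-\gamma$.

*Unsatisfiable case.* By Lemma 3(ii), it suffices to prove that $\alpha(C)\le1-\gamma$ implies $\kappa(C)\le\gamma$. For such a set $C$, the extra supplier is not in $J(C)$. Let

$$\Lambda_v=\{\ell\in\Sigma_R:\ (v,\chi)\in C\text{ whenever }\chi(\ell)=1\}.$$

Let $\eta$ be the fraction of vertices $v$ with $|\Lambda_v|>K$. The set $C$ contains at least a fraction $1-\gamma/4$ of the cells of each such vertex. Hence $\eta\le\alpha(C)+\gamma/4\le1-3\gamma/4$.

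Call $u$ *covered* if some label $\ell$ has $\pi_{uv}(\ell)\in\Lambda_v$ for all neighbors $v$. Let $\lambda$ be the fraction of covered vertices. Give each covered $u$ such a label, and give each $v$ a random label from $\Lambda_v$ when this set is nonempty. In expectation this satisfies at least a fraction $(\lambda-\eta)/K$ of the edges. Hence $\lambda\le\eta+K\varepsilon\le1-\gamma/2$.

A test meets $J(C)$ only if all its $k$ vertices are covered. Thus $\kappa(C)\le\lambda^k\le\gamma$. ∎

In these instances $V_1V_2/W\le V_1=V$. So, unless P = NP, the tolerance $V_1V_2/W$ cannot be improved by a constant factor over all transportation problems.

The ratio $V_1/W$ is small in Theorem 3. To treat every ratio we assume Khot's Unique Games Conjecture [16]. A proof of the conjecture has been announced [17], but we keep it as an explicit hypothesis. We use the following consequence of it.

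**Fact 2** ([13, Section 3]). *Assume the Unique Games Conjecture. For all $\eta>0$ and $K_0\in\mathbb N$ there is a $k$ for which the following problem is NP-hard. Given $n$ variables and constraints $(u,v,\pi)$, with $\pi$ a permutation of $[k]=\{1,\dots,k\}$, distinguish two cases.*

*(a) There are a set $U$ of at least $(1-\eta)n$ variables and labels $\ell_u\in[k]$ with $\pi(\ell_u)=\ell_v$ for all constraints inside $U$.*

*(b) If lists $\Lambda_u\subseteq[k]$ of size at most $K_0$ satisfy $\pi(\Lambda_u)\cap\Lambda_v\neq\emptyset$ for all constraints inside a set $U$, then $|U|<\eta n$.*

For $S\subseteq[k]$ let $\mu_p(S)=p^{|S|}(1-p)^{k-|S|}$. For a family $\mathcal F$ of subsets of $[k]$, let $\mathrm{Inf}^p_i(\mathcal F)$ be the $\mu_p$-probability that exactly one of $S\cup\{i\}$ and $S\setminus\{i\}$ lies in $\mathcal F$. Write $\mathrm{Inf}^p=\sum_i\mathrm{Inf}_i^p$.

**Fact 3** (see [18, Chapters 8 and 10]).

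*(i) If $\mathcal F$ is closed under supersets, then $\frac{d}{dp}\mu_p(\mathcal F)=\mathrm{Inf}^p(\mathcal F)$ (Margulis–Russo), and $\sum_i\mathrm{Inf}_i^p(\mathcal F)^2\le1/(p(1-p))$ (Bessel's inequality).*

*(ii) For all $\lambda,B,\varepsilon>0$ there is a $K\ge1$, independent of $k$, with the following property. If $p\in[\lambda,1-\lambda]$ and $\mathrm{Inf}^p(\mathcal F)\le B$, then $\mathcal F$ differs in $\mu_p$-measure at most $\varepsilon$ from a family determined by at most $K$ coordinates (Friedgut).*

**Theorem 4.** *Assume the Unique Games Conjecture, and let $\tau=V_1V_2/W$. For every rational $\rho\in(0,1)$ and every $\gamma$, the $(\tau,\gamma)$-gap problem is NP-hard for transportation problems with interval supplies, costs in $\{0,1\}$, an exact dual enclosure, and $V_1=\rho W$.*

*Proof.* Fix a positive rational $\eta\le\gamma\rho(1-\rho)/3$, and put $\rho'=\rho+\eta<1$. Take an instance from Fact 2, with a constant $K_0=K_0(\rho,\eta)$ specified below. Add the constraint $(u,u,\mathrm{id})$ for every $u$.

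Each variable $u$ becomes a district with a single test. For each $S\subseteq[k]$, the district has a cell $(u,S)$ of demand $\mu_{\rho'}(S)$ and a supplier $j_{u,S}$ of width $\mu_\rho(S)/\rho$. We set

$$N(j_{u,S})=\{(v,S'):\ S'\supseteq\pi(S)\text{ for some constraint }(u,v,\pi)\}.$$

Couple $S\sim\mu_\rho$ with $S'\sim\mu_{\rho'}$ coordinate by coordinate, so that $S\subseteq S'$. This coupling lets the suppliers of $u$ fill all cells of $u$, using a fraction $\rho$ of their widths. By Lemma 3(iv), $V_1=n$ and $W=n/\rho$. Hence $\tau=(1-\rho)n$.

*Case (a).* Set $a_j=\delta_j$ for $j=j_{u,S}$ with $u\in U$ and $\ell_u\in S$, and set all other $a_j$ to zero. The values $a_j$ sum to one in each district of $U$. Within the districts of $U$, these suppliers reach only the cells $(v,S')$ with $\ell_v\in S'$. Those cells have total demand $\rho'$ per district. The coupling, conditioned on $\ell_u\in S$, fills them using a fraction $\rho'$ of each $a_j$.

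Extend this delivery to a largest one by augmenting paths. The amount sent by a supplier, or received by a cell, never decreases. The total increase is at most $\eta n$, since only cells outside the districts of $U$ can receive more. Thus $\mathrm{spare}_u\le1-\rho'=\mathrm{short}_u$ for $u\in U$, and Lemma 3(iii) gives

$$\overline f\ge(1-\eta)(1-\rho')n-\eta n\ge(1-\rho-3\eta)n\ge(1-\gamma)\tau .$$

*Case (b).* Fix a set $C$ of cells, and define

$$\mathcal F_u=\{S:j_{u,S}\in J(C)\},\qquad \mathcal G_u=\{S:(u,S')\in C\text{ for all }S'\supseteq S\}.$$

Both families are closed under supersets, and $\pi(\mathcal F_u)\subseteq\mathcal G_v$ for every constraint $(u,v,\pi)$. Also, $\kappa_u(C)\le\mu_\rho(\mathcal F_u)/\rho$ and $\alpha_u(C)\ge\mu_{\rho'}(\mathcal G_u)$.

Call $u$ *mixed* if $\mu_\rho(\mathcal F_u)\ge\eta$ and $\mu_{\rho'}(\mathcal G_u)\le1-\eta$. A district that is not mixed has $\min\{1-\alpha_u(C),\kappa_u(C)\}\le\eta/\rho$. We claim that at most $2\eta n$ districts are mixed. The claim gives $\Gamma\le3\eta n/\rho\le\gamma\tau$, and (N) follows from Lemma 3(ii).

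To prove the claim, integrate the Margulis–Russo formula over $[\rho,\rho']$. There is a $p$ in this interval at which the average of $\mathrm{Inf}^p(\mathcal F_u)$ over $u$ is at most $1/\eta$. So at most $\eta n$ districts have $\mathrm{Inf}^p(\mathcal F_u)>\eta^{-2}$. Let $U$ consist of the other mixed districts. For $u\in U$ we have $\mu_p(\mathcal F_u)\ge\eta$ and $\mu_p(\mathcal G_u)\le1-\eta$.

By Fact 3(ii), for $u\in U$ the family $\mathcal F_u$ is within $\eta^2/4$ of a family determined by a set $Z_u$ of at most $K=K(\rho,\eta)$ coordinates. The latter family has measure at least $\eta/2$. Hence, conditioned on some setting of the coordinates in $Z_u$, the family $\mathcal F_u$ has measure at least $1-\eta/2$. By closure under supersets,

$$\mu_p(\mathcal F_u\mid S\supseteq Z_u)\ge1-\eta/2 .$$

Now let $(u,v,\pi)$ be a constraint inside $U$. Then

$$\mu_p(\mathcal G_v\mid S\supseteq\pi(Z_u))\ge1-\eta/2\ge\mu_p(\mathcal G_v)+\eta/2 .$$

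Condition on the elements of $\pi(Z_u)$ one at a time. The step for element $i$ raises the measure by at most the conditional influence of $i$, which is at most $\mathrm{Inf}^p_i(\mathcal G_v)/\rho^K$. So some $i\in\pi(Z_u)$ has

$$\mathrm{Inf}^p_i(\mathcal G_v)\ge\omega:=\frac{\eta\rho^K}{2K}.$$

The lists $\Lambda_u=Z_u\cup\{i:\mathrm{Inf}^p_i(\mathcal G_u)\ge\omega\}$ therefore satisfy all constraints inside $U$. By Fact 3(i), their size is at most

$$K_0:=K+\Big\lceil\frac1{\omega^2\rho(1-\rho')}\Big\rceil,$$

which does not depend on $k$. Condition (b) gives $|U|<\eta n$, and the claim follows. ∎

## 5. Solution Methods

For a scenario $b$ and $i\in I$, put $t_i=(\overline b_i-b_i)/\delta_i\in[0,1]$ and $w_i=\delta_i(\overline y_i-\underline y_i)$. Define

$$\zeta(t)=z(b)-z(\overline b)-\sum_{i\in I}\overline y_i(b_i-\overline b_i).$$

Then $\zeta(0)=0$, $\zeta(\mathbf 1)=V_1$ and $\sum_iw_i=W$.

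**Lemma 4.** *If $t\le t'$, then $0\le\zeta(t')-\zeta(t)\le w^T(t'-t)$. In particular, $V_1,V_2\ge0$.*

*Proof.* Let $b\ge b'$ be the corresponding scenarios, with optimal dual solutions $y,y'$ in the enclosure. Weak duality gives $y^T(b'-b)\le z(b')-z(b)\le y'^T(b'-b)$. Now use $y_i\le\overline y_i$ and $y'_i\ge\underline y_i$. ∎

### 5.1 McCormick Super-Sets

Consider the conditions

$$Ax\le b,\quad x\ge0,\quad A^Ty\le c,\quad y\le0,\quad b\in\mathbf b. \tag{3}$$

For $i\in I$ put $\phi_i=(\overline b_i-b_i)(y_i-\underline y_i)$ and $\psi_i=(b_i-\underline b_i)(\overline y_i-y_i)$. The expressions $b_iy_i+\phi_i$ and $b_iy_i+\psi_i$ are affine in $(b_i,y_i)$. The system of [1] consists of (3), the two overestimators

$$c^Tx\le b^Ty+\sum_{i\in I}\phi_i,\qquad c^Tx\le b^Ty+\sum_{i\in I}\psi_i, \tag{4}$$

and two underestimators. The underestimators follow from weak duality whenever $y$ lies in the enclosure.

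**Proposition 1.** *Every solution of (3)–(4) satisfies $c^Tx-z(b)\le\min\{V_1,V_2\}$.*

*Proof.* The first right-hand side in (4) equals $\overline b^Ty+\sum_I\underline y_i(b_i-\overline b_i)$. Since $\overline b^Ty\le z(\overline b)$, Lemma 4 gives

$$c^Tx-z(b)\le w^Tt-\zeta(t)\le W-\zeta(\mathbf 1)=V_2 .$$

The second right-hand side equals $\underline b^Ty+\sum_I\overline y_i(b_i-\underline b_i)$. Since $\underline b^Ty\le z(\underline b)$, we get $c^Tx-z(b)\le\zeta(\mathbf 1)-\zeta(t)\le V_1$. ∎

**Remark 1.** The bound is attained. In Section 2, change the two demand intervals to $[0,V_2]$ and $[0,V_1]$, and change the capacity to $V_2$. With the enclosure $[-1,0]^2$, these numbers are the parameters of the instance. The point

$$b=(-V_2,0,V_2),\qquad y=(0,-1,0),\qquad x=(V_2,0,\min\{V_1,V_2\})$$

satisfies the system of [1]. Every $x\in X$ has $d(x)\ge x_3=f(x)$, so no smaller tolerance is valid.

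We now apply the envelope to each product separately. We require (3) and

$$\underline y_i\le y_i\le\overline y_i\quad(i\in I),\qquad c^Tx\le b^Ty+\sum_{i\in I}\min\{\phi_i,\psi_i\}. \tag{5}$$

This is a linear system with one additional variable for each $i\in I$.

**Proposition 2.** *The projection of (3) and (5) onto $x$ contains $\Omega_b$. Every solution satisfies $c^Tx-z(b)\le\min\{V_1,V_2,W/4\}$.*

*Proof.* For $x\in\Omega_b$, take a scenario in which $x$ is optimal and an optimal dual solution in the enclosure. Then $c^Tx=b^Ty$ and $\phi_i,\psi_i\ge0$, so (5) holds.

Condition (5) implies (4), so Proposition 1 applies. Moreover,

$$\phi_i\psi_i=(\overline b_i-b_i)(b_i-\underline b_i)(y_i-\underline y_i)(\overline y_i-y_i)\le w_i^2/16 .$$

Hence $\min\{\phi_i,\psi_i\}\le w_i/4$. Sum over $i$ and use $b^Ty\le z(b)$. ∎

### 5.2 A Super-Set for Network-Type Matrices

Let $A$ be network-type. Each dual constraint has at most one positive and one negative coefficient, so the dual feasible set is closed under componentwise maximum $\vee$ and minimum $\wedge$. For optimal dual solutions $y,y'$ of scenarios $b,b'$, the rearrangement inequality gives

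$$z(b)+z(b')\le(b\vee b')^T(y\vee y')+(b\wedge b')^T(y\wedge y')\le z(b\vee b')+z(b\wedge b').$$

Thus $z$ and $\zeta$ are supermodular. This is the standard lattice argument [19].

Given $t$, order $I$ so that $t_1\ge t_2\ge\cdots$, and put

$$g_i=\zeta(\mathbf 1_{\{1,\dots,i\}})-\zeta(\mathbf 1_{\{1,\dots,i-1\}}),\qquad\hat\zeta(t)=g^Tt .$$

This is the Lovász extension of the values of $\zeta$ at the vertices of the cube. By supermodularity, it is the minimum of the linear functions obtained in this way from all orders [9]. It writes $t$ as a convex combination of vertices and averages their values. Since $\zeta$ is convex, $\zeta\le\hat\zeta$.

Let $\hat z(b)=z(b)+\hat\zeta(t)-\zeta(t)$. This function is concave and does not depend on the enclosure. Our last system is

$$Ax\le b,\quad x\ge0,\quad b\in\mathbf b,\quad c^Tx\le\hat z(b). \tag{6}$$

Its projection contains $\Omega_b$. The last constraint can be separated by sorting $t$ and solving $|I|+1$ linear programs. The resulting inequalities have polynomial encoding length, so the ellipsoid method optimizes over (6) in polynomial time [20].

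**Proposition 3.** *Every solution of (6) satisfies $c^Tx-z(b)\le V_1V_2/W$.*

*Proof.* We bound $\hat\zeta(t)-\zeta(t)$. If $W=0$, then $\zeta=0$ and there is nothing to prove. Otherwise, Lemma 4 gives $0\le g_i\le w_i$, and we have $\sum_ig_i=V_1$ and $\sum_i(w_i-g_i)=V_2$.

For any initial segment $S$ of the order, Lemma 4 also gives

$$\zeta(t)\ge\zeta(t\wedge\mathbf 1_S)\ge\sum_{i\in S}g_i-\sum_{i\in S}w_i(1-t_i).$$

Consequently,

$$\hat\zeta(t)-\zeta(t)\le\sum_{i\notin S}g_it_i+\sum_{i\in S}(w_i-g_i)(1-t_i).\tag{7}$$

Let $\lambda=V_2/W$. Define $F(0)=0$ and $F(s)=\max\{0,1-\lambda^2/s\}$ for $0<s\le1$. This function is nondecreasing, and

$$s(1-F(s))\le\lambda^2,\qquad(1-s)F(s)\le(1-\lambda)^2 .$$

The second inequality follows from $s+\lambda^2/s\ge2\lambda$.

Draw $\xi$ uniformly from $[0,1]$ and take $S=\{i:F(t_i)>\xi\}$. This is an initial segment that contains $i$ with probability $F(t_i)$. Taking expectations in (7) gives

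$$\hat\zeta(t)-\zeta(t)\le\lambda^2V_1+(1-\lambda)^2V_2=\frac{V_1V_2}{W}.\qquad∎$$

*Proof of Theorem 1.* Maximize $f$ over (3) and (5), or over (6) in the network-type case. The projection lies in $\{x\in X:c^Tx\le z(\underline b)+\tau\}$. This polyhedron has the same recession cone as the optimal set of any scenario, so the maximum is finite and attained.

Let $x^+$ be a maximizer and $b$ its scenario. Then $f(x^+)\ge\overline f$, and $c^Tx^+-z(b)\le\tau$ by Proposition 2 or 3. Thus $U=f(x^+)$ has tolerance $\tau$.

Finally, let $x^0$ be optimal for LP$(b)$. The point $\theta x^++(1-\theta)x^0$ is feasible for $b$. Its defect is at most $\theta\tau$, and its outcome is at least $\theta\overline f+(1-\theta)\underline f$. ∎

## 6. Conclusions

We measured outer bounds on the outcome range by the suboptimality needed to attain them. In this measure, the super-set method of [1] can be improved by up to a factor of two by relaxing each product separately. Unless P = NP, no further constant factor is available in the worst case, at any fixed rational ratio $V_1/W\in(0,1)$. For transportation problems the best tolerance is $V_1V_2/W$. This is optimal over the whole class unless P = NP, and at each such ratio if the Unique Games Conjecture also holds.

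Our hard instances have many uncertain rows, and the transportation instances have no geometric structure. It remains open whether smaller tolerances are possible when origins and destinations lie in the plane, as they do in healthcare access models.
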